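# A short proof and a sharp convergence factor for greedy sampling nonlinear Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Tang introduced two sampling nonlinear Kaczmarz methods, based on the maximum residual and maximum distance rules, and stated a linear convergence estimate for each. We analyze both methods by one argument, which consists of two displayed estimates and uses no auxiliary lemma. The estimates in their 2022 preprint contain the constant $1+\eta^2$, where $\eta$ is the tangential cone constant. Our argument proves them whenever the dynamic range of the residual is at most 2. For every larger dynamic range and every $0<\eta<1/2$, we show by an example that they are false. The factor obtained here holds without restriction, implies the estimates with $(1+\eta)^2$ in place of $1+\eta^2$, and has the best possible constant for each value of the dynamic range.

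## 1. Introduction

Let $f=[f_1,\dots,f_m]^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and suppose that the system

$$f(x)=0\tag{1}$$

has a solution $x_\star$. The nonlinear Kaczmarz method [1] treats one equation of (1) at a time. It chooses an index $i_k$ and projects the current point onto the zero set of the linearization of $f_{i_k}$:

$$x_{k+1}=x_k-\frac{f_{i_k}(x_k)}{\|\nabla f_{i_k}(x_k)\|_2^2}\nabla f_{i_k}(x_k).\tag{2}$$

For linear systems, a random choice of $i_k$ gives linear convergence in expectation [2]. De Loera, Haddock and Needell [3] proposed taking the most violated constraint in a random sample. Haddock and Ma [4] measured the gain from this choice by the dynamic range of the residual.

Zhang, Li and Tang [5] extended this approach to (1), obtaining the maximum residual and maximum distance sampling nonlinear Kaczmarz methods, MR-SNK and MD-SNK. Their main results, Theorems 1 and 2 of [5], bound the expected error after one step. The proofs combine a descent lemma from [1], a residual lemma for each rule, and a summation over samples for each rule. At about the same time, Zhang, Bao, Li and Wang [6] analyzed the maximum residual rule using order statistics and binomial identities. Their factor does not involve the dynamic range.

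This paper gives one direct proof for both rules. Its starting point is the expansion behind the descent lemma of [1], and the averaging over samples comes from [4]. The new step is to use the decrease of the error twice: it bounds both the selected residual and its linearized counterpart.

The theorems of [5] need a correction, because their constant $1+\eta^2$ comes from an invalid inequality. We prove them as stated for exactly those values of the dynamic range for which they hold in general, and we obtain the optimal constant for all values. Our references to [5] are to the preprint of September 2022. We have not seen the journal version, to which [7, Lemma 1] attributes the valid inequality with $(1+\eta)^2$. The theorems with that constant follow from our result in full.

Section 2 fixes the notation and recalls earlier bounds. Section 3 writes the two methods in a common form, and Section 4 proves the convergence theorem. Section 5, on which that proof does not depend, establishes sharpness and gives the counterexample. Section 6 concludes.

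## 2. Preliminaries

### 2.1. Notation

Our notation follows [5]. We write $[m]=\{1,\dots,m\}$, $A^{(j)}$ for row $j$ of a matrix $A$, and $v_\tau$ for the part of a vector $v$ indexed by $\tau\subseteq[m]$. Put

$$h_2(A)=\inf_{x\ne0}\frac{\|Ax\|_2}{\|x\|_2},\qquad \|A\|_{2,\infty}=\max_{j}\|A^{(j)}\|_2 .$$

The Jacobian matrix of $f$ is $f'(x)$. Dividing row $j$ of $f(x)$ and of $f'(x)$ by $\|\nabla f_j(x)\|_2$, for each $j$, gives the vector $u(x)$ and the matrix $G(x)$. Finally, $e_k=x_k-x_\star$, and $\mathbb E^k$ is the expectation given the first $k$ iterations.

### 2.2. Previous results

The hypothesis used in [1, 5, 6] is a componentwise form of the condition of Hanke, Neubauer and Scherzer [8].

**Definition 1.** The function $f$ satisfies the *local tangential cone condition* with constant $\eta\in[0,\frac12)$ if, for all $j\in[m]$ and $x,y\in\mathbb R^n$,

$$\left|f_j(x)-f_j(y)-\nabla f_j(x)^T(x-y)\right|\le\eta\,|f_j(x)-f_j(y)|.\tag{3}$$

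If $\nabla f_j(x)=0$, then (3) with $y=x_\star$ forces $f_j(x)=0$. In this case row $j$ of $u(x)$ and of $G(x)$ is taken to be zero, and a step with index $j$ leaves $x$ unchanged.

Under this condition, and for a Jacobian of full column rank, the convergence factor

$$1-\frac{1-2\eta}{(1+\eta)^2}\,\frac{h_2^2(f'(x_k))}{m\,\|f'(x_k)\|_F^2}\tag{4}$$

was obtained for random selection in [1] and for the sampled maximum residual rule in [6].

## 3. A common form of the two greedy sampling methods

The methods of [5] differ only in the scaling of the equations. Since (2) is unaffected by this scaling, they can be written together.

> **Algorithm 1** (the MR-SNK and MD-SNK methods [5]).
> Given $x_0\in\mathbb R^n$ and $\beta\in[m]$, repeat for $k=0,1,\dots$ while $f(x_k)\neq0$:
>
> 1. Set $(r,A)=(f(x_k),f'(x_k))$ for MR-SNK, or $(r,A)=(u(x_k),G(x_k))$ for MD-SNK.
> 2. Draw a uniformly random subset $\tau\subseteq[m]$ with $\beta$ elements.
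> 3. Take $i\in\tau$ with $|r_i|=\|r_\tau\|_\infty$.
> 4. Set $x_{k+1}=x_k-r_i\,(A^{(i)})^T/\|A^{(i)}\|_2^2$.

The *dynamic range* [4] at step $k$ is

$$\gamma_k=\frac{\mathbb E^k\|r_\tau\|_2^2}{\mathbb E^k\|r_\tau\|_\infty^2}=\frac{\mathbb E^k\|r_\tau\|_2^2}{\mathbb E^k[r_i^2]}\in[1,\beta].\tag{5}$$

In [5] it is called $\xi_k$ for MR-SNK and $\zeta_k$ for MD-SNK. Since $\|G(x_k)\|_{2,\infty}=1$, Theorems 1 and 2 of [5] both assert that (3) implies

$$\mathbb E^k\|e_{k+1}\|_2^2\le\left(1-\frac{1-2\eta}{(1+\eta^2)\gamma_k}\,\frac{\beta\,h_2^2(A)}{m\,\|A\|_{2,\infty}^2}\right)\|e_k\|_2^2.\tag{6}$$

There the inequality is displayed with full expectations. Because the factor is random, we keep the conditional form, which is the one that the proofs in [5] reach before their last step.

## 4. Convergence analysis

**Theorem 1.** *Let $f$ satisfy the local tangential cone condition with constant $\eta<\frac12$, and let $f(x_\star)=0$. Then each step of the MR-SNK and MD-SNK methods satisfies*

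$$\mathbb E^k\|e_{k+1}\|_2^2\le\left(1-\frac{1-2\eta}{\kappa_k}\,\frac{\beta\,h_2^2(A)}{m\,\|A\|_{2,\infty}^2}\right)\|e_k\|_2^2,\tag{7}$$

*where $\kappa_k=(1-\eta)^2+(\gamma_k-1)(1+\eta)^2$.*

**Proof.** Put $t=Ae_k$. For either method, (3) with $(x,y)=(x_k,x_\star)$ gives $|t_j-r_j|\le\eta|r_j|$ for all $j$. Expanding $\|e_{k+1}\|_2^2$ by step 4, we find

$$D:=\|A^{(i)}\|_2^2\left(\|e_k\|_2^2-\|e_{k+1}\|_2^2\right)=2r_it_i-r_i^2\ \ge\ (1-2\eta)\,r_i^2\ \ge\ 0.\tag{8}$$

The selected index satisfies $t_i^2=D+(t_i-r_i)^2\le D+\eta^2r_i^2$, and the other indices in $\tau$ satisfy $t_j^2\le(1+\eta)^2r_j^2$. Each index lies in $\tau$ with probability $\beta/m$. Summing over $\tau$ and using (5) and then (8) therefore gives

$$\frac\beta m\|t\|_2^2=\mathbb E^k\|t_\tau\|_2^2\le\mathbb E^k[D]+\left(\eta^2+(\gamma_k-1)(1+\eta)^2\right)\mathbb E^k[r_i^2]\le\frac{\kappa_k}{1-2\eta}\,\mathbb E^k[D].$$

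Now (7) follows from $\|t\|_2\ge h_2(A)\|e_k\|_2$ and $\|A^{(i)}\|_2\le\|A\|_{2,\infty}$. ∎

**Remark 1.** The constant in Theorem 1 can be written as

$$\kappa_k=(1+\eta^2)\gamma_k+2\eta(\gamma_k-2)=(1+\eta)^2\gamma_k-4\eta.\tag{9}$$

By the first expression, (7) implies (6) whenever $\gamma_k\le2$ or $\eta=0$. This covers every step when $\beta\le2$. By the second expression, (7) always implies (6) with $(1+\eta)^2$ in place of $1+\eta^2$.

**Remark 2.** The improvement over [1] announced in [5] remains valid. Comparing rows gives $\|f'(x)v\|_2\le\|f'(x)\|_{2,\infty}\|G(x)v\|_2$ for every $v$. Hence, for both methods,

$$\frac{h_2^2(A)}{\|A\|_{2,\infty}^2}\ge\frac{h_2^2(f'(x_k))}{\|f'(x_k)\|_{2,\infty}^2}\ge\frac{h_2^2(f'(x_k))}{\|f'(x_k)\|_F^2}.$$

Moreover, $\kappa_k\le(1+\eta)^2\beta-4\eta$ by (9). So the factor in (7) never exceeds (4), and it is strictly smaller if $\eta>0$ and $f'(x_k)$ has full column rank.

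**Remark 3.** By (8), the iterates stay in the ball $B=\{x:\|x-x_\star\|_2\le\|e_0\|_2\}$. Thus (3) is needed only for $x\in B$ and $y=x_\star$. If $f'$ has full column rank on $B$, compactness gives

$$\mu:=\min_{x\in B}\frac{h_2^2(f'(x))}{\|f'(x)\|_{2,\infty}^2}>0.$$

In this case (3) also shows that the algorithm can stop only at $x_\star$, after which we keep the iterates constant. Theorem 1, Remark 2 and the tower rule then yield

$$\mathbb E\|e_k\|_2^2\le\left(1-\frac{1-2\eta}{(1+\eta)^2-4\eta/\beta}\,\frac{\mu}{m}\right)^k\|e_0\|_2^2 .$$

## 5. Sharpness of the convergence factor

The proof of Theorem 1 suggests an extremal case: $t_i=(1-\eta)r_i$ for the selected equation and $t_j=(1+\eta)r_j$ for the others. The following lemma lets us approach this case while keeping (3) valid for all pairs of points.

**Lemma 1.** *Let $\varepsilon>0$ and $|\theta|<\frac12$, and put*

$$q(s)=\min\{|s|/\varepsilon,1\},\qquad\varphi_\theta(a)=a+\theta\int_0^a(1-q(s))\,ds.$$

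*Then $\varphi_\theta$ is a continuously differentiable increasing bijection of $\mathbb R$, with $\varphi_\theta(0)=0$, $\varphi_\theta'(0)=1+\theta$ and $|\varphi_\theta(a)-a|\le|\theta|\varepsilon/2$. Moreover, for all $a,b\in\mathbb R$,*

$$|\varphi_\theta(a)-\varphi_\theta(b)-\varphi_\theta'(a)(a-b)|\le|\theta|\,|\varphi_\theta(a)-\varphi_\theta(b)|.$$

**Proof.** The first assertions follow from $\varphi_\theta'=1+\theta(1-q)\ge\frac12$ and $\int_0^\infty(1-q(s))\,ds=\varepsilon/2$.

For the last one, let $a\ne b$, and let $\bar q$ be the mean of $q$ over the interval $J$ with endpoints $a$ and $b$. The difference quotient of $\varphi_\theta$ on $J$ equals $1+\theta(1-\bar q)\ge(1+\bar q)/2$. It differs from $\varphi_\theta'(a)$ by $\theta(q(a)-\bar q)$. It therefore suffices to show that

$$|q(a)-\bar q|\le(1+\bar q)/2.\tag{10}$$

Clearly $\bar q-q(a)\le\bar q\le(1+\bar q)/2$. For the other direction, put $R=\max_{s\in J}|s|$. Since $q(s)/|s|$ is nonincreasing in $|s|$, we have

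$$q(s)\ge q(R)\,|s|/R\ge q(a)\,|s|/R\qquad(s\in J).$$

If $0\notin J$, the mean of $|s|$ over $J$ is at least $R/2$. Otherwise it equals $(R^2+y^2)/(2(R+y))$ for some $y\in[0,R]$, which is at least $R/3$ because $(R-y)^2+2y^2\ge0$. In both cases $q(a)\le3\bar q$. Adding $q(a)\le1$ gives $2q(a)\le1+3\bar q$, which completes the proof of (10). ∎

**Theorem 2.** *Let $0<\eta<\frac12$, $n=\beta=m\ge2$ and $1\le\gamma<m$. There is a family of continuously differentiable systems, indexed by $\varepsilon>0$, each satisfying Definition 1 with constant $\eta$ and having a unique solution, with the following property. For both methods started at $x_0=0$, the first step is deterministic, has $A=I$ and $\gamma_0=\gamma$, and satisfies*

$$\lim_{\varepsilon\to0}\frac{\|e_1\|_2^2}{\|e_0\|_2^2}=1-\frac{1-2\eta}{\kappa_0}.\tag{11}$$

*Consequently, $\kappa_k$ in (7) cannot be replaced by a smaller positive function of $\eta$ and $\gamma_k$. If $\gamma>2$, then (6) fails for all sufficiently small $\varepsilon$.*

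**Proof.** Let $c=\sqrt{(\gamma-1)/(m-1)}\in[0,1)$, and set

$$r=(1,c,\dots,c)^T,\qquad(\theta_1,\dots,\theta_m)=(-\eta,\eta,\dots,\eta),\qquad f_j(x)=r_j+\frac{\varphi_{\theta_j}(x^{(j)})}{1+\theta_j},$$

where $x^{(j)}$ is coordinate $j$ of $x$. By Lemma 1, $f$ satisfies (3) and has exactly one zero $x_\star$.

We have $f(0)=u(0)=r$ and $f'(0)=G(0)=I$. Since $\tau=[m]$, the dynamic range is $\gamma_0=\|r\|_2^2=\gamma$. Since $c<1$, both methods select the index $1$, so $x_1=(-1,0,\dots,0)^T$.

The solution is given by $\varphi_{\theta_j}(x_\star^{(j)})=-(1+\theta_j)r_j$. By Lemma 1, $e_0^{(j)}=-x_\star^{(j)}\to(1+\theta_j)r_j$ as $\varepsilon\to0$. Hence

$$\|e_0\|_2^2\to(1-\eta)^2+(\gamma-1)(1+\eta)^2=\kappa_0,\qquad\|e_0\|_2^2-\|e_1\|_2^2=2e_0^{(1)}-1\to1-2\eta,$$

which proves (11).

For $A=I$ and $\beta=m$, the limit in (11) is exactly the factor in (7). If $\gamma>2$, then $\kappa_0>(1+\eta^2)\gamma$ by (9), so the limit exceeds the factor in (6). ∎

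**Remark 4.** For a concrete instance, take $m=3$, $\eta=\frac14$, $c=0.9$ and $\varepsilon=0.08$, so that $\gamma=2.62$. Since $\varphi_\theta(a)=a-\theta\varepsilon/2$ for $a\le-\varepsilon$, the solution is $x_\star=-(0.76,\,1.115,\,1.115)^T$, and

$$\frac{\|e_1\|_2^2}{\|e_0\|_2^2}=\frac{2.54405}{3.06405}\approx0.8303.$$

The factor in (6) is about $0.8204$, and the factor in (7) is about $0.8384$. No randomness is involved, so the example also refutes (6) when it is written with full expectations.

**Remark 5.** The error in [5] lies in the proofs of its Lemmas 4 and 5, which use the invalid estimate $\|v-w\|_2^2\ge\|w\|_2^2-\|v\|_2^2$. Lemma 4 there concludes that

$$\|f'(x)(x-y)\|_2^2\le(1+\eta^2)\|f(x)-f(y)\|_2^2 .$$

For the system of Remark 4, with $x=0$ and $y=x_\star$, the left side is $3.06405$ and the right side is $2.78375$. The same inequality is quoted in later work, for example in [9, Lemma 3.1] and [10, Lemma 3.2].

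## 6. Concluding remarks

The convergence of the MR-SNK and MD-SNK methods follows from one expansion of a square and one average over the sample. The resulting constant $(1-\eta)^2+(\gamma_k-1)(1+\eta)^2$ is optimal as a function of $\eta$ and $\gamma_k$. For $\eta>0$, it shows that $\gamma_k=2$ is the exact threshold for the estimate (6).

The block methods of [5] have not been treated here. Their analysis also uses the two lemmas discussed in Remark 5, and it would be of interest to determine their sharp constants.

## References

[1] Q. Wang, W. Li, W. Bao, X. Gao, Nonlinear Kaczmarz algorithms and their convergence, *J. Comput. Appl. Math.* 399 (2022) 113720.

[2] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009) 262–278.

[3] J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, *SIAM J. Sci. Comput.* 39 (2017) S66–S87.

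[4] J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz–Motzkin, *SIAM J. Math. Data Sci.* 3 (2021) 342–368.

[5] Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082 (2022). Journal version: *Calcolo* 61 (2024).

[6] F. Zhang, W. Bao, W. Li, Q. Wang, On sampling Kaczmarz–Motzkin methods for solving large-scale nonlinear systems, arXiv:2209.04195 (2022).

[7] W. Bao, J. Li, L. Xing, W. Li, A greedy double-block nonlinear Bregman–Kaczmarz method for nonlinear equations, arXiv:2610.15676 (2026).

[8] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.* 72 (1995) 21–37.

[9] A. Xiao, J. Yin, On averaging block Kaczmarz methods for solving nonlinear systems of equations, arXiv:2307.15283 (2023).

[10] R. Ding, D. Wang, J. Zou, Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations, arXiv:2603.26381 (2026).
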